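# Fake Agents Can Backfire for Every Finite, Informative and Non-Revealing Private Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Buyers who learn from a record of earlier purchases can be misled by fake agents that always report a purchase. For symmetric binary private signals, Poojary and Berry found infinitely many fractions of fake agents at which a marginal increase backfires: a cascade of purchases becomes less likely, and welfare jumps up. Keeping their assumption of zero ex-ante pay-off, we prove that infinitely many such thresholds exist for every private signal that takes finitely many values, is informative, and never reveals the item's value. This remains true when a fixed fraction of agents always report a rejection. At each threshold, the welfare of an initial block of agents has no jump, and that of every later agent jumps up. With one type of fake agent, whose fraction $\epsilon$ tends to one, we obtain jumps of order $1-\epsilon$ for all such binary signals and for almost all such finite signals. No signal with bounded likelihood ratios allows a larger order for the jump in asymptotic welfare. The proof combines martingale arguments with Maurin's theorem on multiplicative relations along algebraic curves.

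## 1 Introduction

Suppose that buyers visit an online market one at a time to decide on an item of unknown quality. Each has some private information and can see what earlier buyers reported. When the private information takes finitely many values, none of them conclusive, the public record eventually outweighs it. All later buyers then make the same choice, which may be the wrong one. This is an *information cascade* [1]–[3].

Poojary and Berry [4] added a commonly known fraction $\epsilon$ of *fake agents*, who always report a purchase. Their main result gives a sequence of thresholds for $\epsilon$ at which the probability of a purchase cascade drops and the welfare of rational agents jumps up. Just above a threshold, the record is slightly less convincing, so one more agent consults its private signal.

Their proof assumes that the signal is the output of a binary symmetric channel. The public belief is then a random walk whose paths can be listed. With a richer signal, such as a five-point rating, the step sizes depend on the current belief, and this enumeration is lost. An increase in $\epsilon$ can also delay one cascade while hastening another, so the sign of the welfare jump is in doubt. For some asymmetric binary signals, the two effects cancel exactly in the long run at infinitely many of the natural thresholds (Remark 2).

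In this paper, we show that the phenomenon needs neither binary values nor symmetry. As in [4], the ex-ante pay-off is zero throughout.

### 1.1 Our Contributions

We prove that infinitely many backfire thresholds exist for every finite, informative and non-revealing signal (Theorem 1). There is no genericity assumption. Among finite signals, the last two conditions are also necessary (Remark 1).

Secondly, the theorem allows any fixed fraction of fake agents of the opposite type, a direction left for future work in [4]. When this fraction is positive, the thresholds are dense in an interval.

Thirdly, with one type of fake agent, we quantify the effect as $\epsilon\to1$. Along our sequence of thresholds, the jumps are at least a constant times a power of $1-\epsilon$. The power is one for every binary signal and for almost every finite signal in our class. For asymptotic welfare, this order is optimal over all signals with bounded likelihood ratios (Theorem 2).

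Fourthly, we identify two limits of the phenomenon. With one type of fake agent, it disappears at large $\epsilon$ if the likelihood ratio is bounded and has a bounded density (Theorem 2). For the signals of Theorem 1, every non-infinitesimal increase in $\epsilon$ harms at least one agent (Theorem 3). So a result about all agents has to be stated in terms of jumps.

### 1.2 Related Work

The closest work is [4], whose Property 3 and Theorem 4 we extend. For symmetric binary signals, that paper treats every member of an explicit sequence of thresholds, and our argument recovers all sufficiently late members. The same authors study ex-ante bias and tie-breaking with binary signals in [5]. Han [6] considers two types of fake agents with symmetric binary signals, locates thresholds, and observes drops in the cascade probability numerically. Our result proves that drops occur with two types, and adds the welfare conclusion.

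Other work varies different parameters of the binary model. These include symmetric observation noise [7], the arrival rate [8], and signal accuracy [9], [10]. In particular, [10] shows that cascade probabilities depend on whether a ratio of log-likelihoods is rational. With more signal values, several arithmetic coincidences can occur together, and controlling them is a central part of our proof.

General signals were studied by Smith and Sørensen [11], whose likelihood-ratio martingale we use. For continuous signals, the question of whether beliefs can jump into a cascade is treated in [12], [13]. Our Theorem 2 rests on a quantitative form of that idea. Zhao [14] studies garbled records with unbounded signals, where the issue is whether learning is complete.

Our arithmetic tool is due to Maurin [15] and to Bombieri, Masser and Zannier [16]. We apply it by adjoining constants as extra coordinates, a device also used in [17]. Appendix C adapts the classical longest-gap proof that an irrational rotation has dense orbits.

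### 1.3 Organisation

Section 2 sets up the model, and Section 3 derives the belief dynamics and states the main theorem. Section 4 proves it, with the longer arguments deferred to the appendices. Section 5 bounds the possible welfare gains, and Section 6 concludes.

## 2 Model

Agents $n=1,2,\ldots$ decide in turn whether to buy ($Y$) or reject ($N$) an item. Its value $V$ is good ($G$) or bad ($B$) with equal probability. Buying pays $1/2$ if $V=G$ and $-1/2$ if $V=B$, and rejecting pays $0$. As in [4], other priors and pay-offs with zero ex-ante pay-off only rescale welfare.

Given $V$, the private signals are i.i.d. on $\{1,\ldots,K\}$. Value $s$ has probability $g_s$ under $G$ and $b_s$ under $B$. The signal is *non-revealing* if all these probabilities are positive, and *informative* if $g\ne b$. We assume both. After merging values with equal likelihood ratios, we have

$$\lambda_1<\cdots<\lambda_K,\qquad \lambda_s:=g_s/b_s .$$

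Let $L\in\{1,\ldots,K-1\}$ be the number of *unfavourable* values, meaning those with $\lambda_s<1$.

Independently of everything else, each agent is a $Y$-type fake with probability $\epsilon$, an $N$-type fake with probability $\zeta$, and *ordinary* with probability

$$\delta:=1-\epsilon-\zeta>0 .$$

A fake agent reports the action of its type. An ordinary agent sees all earlier reports, maximizes its expected pay-off, and reports its action truthfully. When indifferent it follows its signal, buying if and only if $\lambda_s\ge1$. The parameters are common knowledge, but the agents' types are hidden.

We fix $\zeta$ and vary $\epsilon$. The model of [4] is the case $K=2$, $g_2=b_1$, $\zeta=0$.

## 3 Optimal Decision, Cascades and Welfare

Let $x_n$ be the likelihood ratio of $G$ to $B$ for the first $n$ reports, so that $x_0=1$. We call it the *belief*. Define the *cutoffs* $\theta_s:=1/\lambda_s$.

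An agent *uses cell $i$* if exactly the signal values $1,\ldots,i$ lead it to reject. This happens whenever $\theta_{i+1}<x<\theta_i$, where $\theta_0=\infty$ and $\theta_{K+1}=0$. Cell $0$ is a $Y$ cascade and cell $K$ is an $N$ cascade. In both, the belief stays constant forever.

Put $F_i^G=\sum_{s\le i}g_s$ and $F_i^B=\sum_{s\le i}b_s$. In cell $i$, the report is $N$ with probability $q_i^V=\zeta+\delta F_i^V$. For $1\le i<K$, a $Y$ multiplies the belief by $y_i$ and an $N$ multiplies it by $z_i$, where

$$y_i=\frac{1-\zeta-\delta F_i^G}{1-\zeta-\delta F_i^B}>1,\qquad z_i=\frac{\zeta+\delta F_i^G}{\zeta+\delta F_i^B}<1. \tag{1}$$

A long enough run of $Y$'s starts a cascade from any of these cells. Hence the time to a cascade has an exponential tail, locally uniformly in $\epsilon$.

Below, $C$ denotes a positive constant that depends only on the signal and may change from line to line. The symbols $O$ and $o$ refer to $\delta\to0$ and are uniform in the agent index. Set $v_i=F_i^B-F_i^G$ and $\beta_i=(F_i^B+F_i^G)/2$.

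**Property 1.** *Let $\zeta=0$ and $1\le i<K$. Then $z_i\in[\lambda_1,\lambda_i]$ does not depend on $\delta$, and an $N$ in cell $i$ leaves the belief in $[\lambda_1\theta_K,1]$. The factor $y_i$ is strictly increasing in $\delta$, with*

$$\log y_i=v_i\delta\,\bigl(1+\beta_i\delta+O(\delta^2)\bigr). \tag{2}$$

*For $\delta\le1/2$, the probability of no cascade by time $n$ is at most $Ce^{-n\delta/C}$.*

The last claim holds because $O(1/\delta)$ consecutive $Y$'s start a cascade, and each has probability at least $1-\delta$. The others follow from (1).

Write $\mathbb P^V$ and $\mathbb E^V$ for probability and expectation given $V$. Let $P_Y^V$ be the probability of a $Y$ cascade. The *welfare* of agent $n$ is its expected pay-off if it is ordinary:

$$W_n=\tfrac14\,\mathbb E^B f(x_{n-1}),\qquad f(x):=\sum_s(xg_s-b_s)^+ . \tag{3}$$

The function $f$ is convex, vanishes for $x\le\theta_K$, and equals $x-1$ for $x\ge\theta_1$. Given $B$, the belief is a bounded martingale. So $W_n$ is non-decreasing in $n$ and converges to the *asymptotic welfare* $\Pi=\frac14(P_Y^G-P_Y^B)$.

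For a function $\varphi$ of $\epsilon$, write $\Delta\varphi=\varphi(\epsilon^+)-\varphi(\epsilon^-)$. Lemma 1 shows that the limits we need exist.

**Definition 1.** A fraction $\epsilon\in(0,1-\zeta)$ is a *backfire threshold* if

$$\Delta P_Y^G<0,\qquad \Delta P_Y^B<0,\qquad \Delta\Pi>0,$$

and, for some $n_0$, we have $\Delta W_n=0$ for all $n<n_0$ and $\Delta W_n>0$ for all $n\ge n_0$.

An initial block without a jump is unavoidable, since $W_1$ is constant. Theorem 4 of [4] is printed with a strict inequality for all $n$, and must be read with the same qualification.

**Theorem 1.** *Let the signal be finite, informative and non-revealing, and fix $\zeta\in[0,1)$. Then there is a sequence of backfire thresholds converging to $1-\zeta$. Moreover:*

*(a) If $\zeta>0$, backfire thresholds are dense in $(\underline\epsilon,1-\zeta)$ for some $\underline\epsilon<1-\zeta$.*

*(b) If $\zeta=0$, there is an integer $d\ge1$ such that, along the sequence, $-\Delta P_Y^G$, $-\Delta P_Y^B$, $\Delta\Pi$ and every non-zero $\Delta W_n$ are at least $(1-\epsilon)^d/C$. One can take $d=1$ whenever $L=1$, and, for each $K$, for Lebesgue-almost every signal.*

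**Remark 1.** No other finite signal has a backfire threshold. An uninformative signal gives zero welfare. If some value reveals $B$, a $Y$ cascade never starts for $\epsilon>0$. If some value reveals $G$ and none reveals $B$, an $N$ cascade never starts. Convergence of the martingale $1/x_n$ under $G$ then forces $P_Y^G=1$ for all $\epsilon>0$.

## 4 Analysis of Cascades at Error Thresholds

### 4.1 Locating the abrupt changes

Call a process *admissible* if it follows the dynamics of Section 3, except that at a cutoff it may use either adjacent cell, by any rule depending on the history. Cascades still last forever. Property 1 and the martingale property hold for all admissible processes.

Fix $\epsilon$ and a finite word $w$ of reports. On a small open interval immediately to the right of $\epsilon$, the cells used along and after $w$ are constant, and the belief $x_w$ after $w$ is a rational function of the fraction. This follows by induction on the length $|w|$, since a rational function minus a cutoff has constant sign, possibly zero, on a small enough such interval.

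These cells define an admissible process at $\epsilon$, which we call the $+$ *process*. Intervals to the left of $\epsilon$ define the $-$ *process*.

A word $w$ is a *split* if the two processes use the same cell after each proper prefix of $w$, but different cells after $w$. In that case $x_w$ is given on both sides by the same non-constant rational function, whose value at $\epsilon$ is a cutoff. The split is *top* if $x_w=\theta_1$, *bottom* if $x_w=\theta_K$, and *interior* otherwise.

**Lemma 1.** *The one-sided limits of $P_Y^V$ and $W_n$ are their values in the $\pm$ processes, and $\Delta\Pi=\lim_n\Delta W_n$. With sums taken over splits,*

$$\Delta P_Y^V=\sum_w\mathbb P^V(w)\bigl[\mathbb P^{V,+}(Y\text{-cas}\mid w)-\mathbb P^{V,-}(Y\text{-cas}\mid w)\bigr], \tag{4}$$

$$4\Delta W_n=\sum_{|w|\le n-2}\mathbb P^B(w)\bigl[\mathbb E^{B,+}(f(x_{n-1})\mid w)-\mathbb E^{B,-}(f(x_{n-1})\mid w)\bigr]. \tag{5}$$

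*Proof.* At any finite horizon, the limits hold by construction. The locally uniform tail bound extends them to the infinite horizon. No split is a proper prefix of another, and the two processes can be coupled to agree until a split occurs. This gives (4) and (5). ∎

Consider a top split at which $x_w$ is strictly increasing in $\delta$. The $-$ process enters a $Y$ cascade, whereas the $+$ process uses cell $1$. Repeated $N$'s can still start an $N$ cascade, so the term of $w$ in (4) is negative.

For its term in (5), let $\tilde f(x)=f(x)-(x-1)$. This function is convex, non-negative, and positive exactly when $x<\theta_1$. By the martingale property and Jensen's inequality, the bracket in (5) equals

$$\mathbb E^{B,+}(\tilde f(x_{n-1})\mid w)\ \ge\ q_1^B\,\mathbb E^{B,+}(\tilde f(x_{n-1})\mid wN)\ \ge\ q_1^B\tilde f(\theta_1z_1)>0. \tag{6}$$

Such splits therefore have the effect we want. We must produce one and control all other splits at the same $\epsilon$.

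### 4.2 Simultaneous splits

We use the following result. Maurin [15] proved it for curves defined over $\overline{\mathbb Q}$, and Bombieri, Masser and Zannier [16] extended it to $\mathbb C$.

> Let $\mathcal C\subset(\mathbb C^*)^k$ be an irreducible algebraic curve on which no monomial $X^a$, $a\in\mathbb Z^k\setminus\{0\}$, is identically $1$. Then only finitely many points of $\mathcal C$ satisfy $X^a=X^{a'}=1$ for some linearly independent $a,a'\in\mathbb Z^k$.

If $\zeta=0$, let $u=(y_1,\ldots,y_{K-1})$, and let $\Gamma$ be the multiplicative group generated by the cutoffs and the $z_i$. If $\zeta>0$, let $u$ list all the $y_i$ and $z_i$, and let $\Gamma$ be generated by the cutoffs.

The *count vector* $m(w)$ records how often each entry of $u$ is applied along $w$. Every split satisfies $m(w)\ne0$ and $u^{m(w)}\in\Gamma$.

**Lemma 2.** *For all but finitely many $\delta$, any two integer vectors $m,m'$ with $u^m,u^{m'}\in\Gamma$ are linearly dependent.*

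*Proof.* No non-trivial monomial in $u$ is constant in $\delta$. Indeed, take the largest $i$ for which $y_i$ has a non-zero exponent. Its pole at $(1-\zeta)/F_i^B$ is not cancelled: $F_i^B$ exceeds $F_l^B$ for $l<i$ and exceeds $F_l^G$ for $l\le i$, while for $\zeta>0$ the zeros and poles of the $z_l$ are negative. If only the $z_l$ occur, the same argument applies to the pole $-\zeta/F_i^B$.

The group $\Gamma$ is finitely generated and torsion-free, so it has a basis $\gamma_1,\ldots,\gamma_h$. The curve parametrized by $\delta\mapsto(u(\delta),\gamma_1,\ldots,\gamma_h)$ satisfies the hypothesis above, and the parametrization is injective. Independent vectors $m,m'$ would give two independent relations at the corresponding point. ∎

From now on we discard these finitely many values of $\delta$. Let $D$ be the greatest common divisor of the coordinates of $\theta_1$ in a basis of $\Gamma$. For rational $c$,

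$$\theta_1^c\in\Gamma\quad\Longrightarrow\quad cD\in\mathbb Z. \tag{7}$$

### 4.3 Two types of fake agents

When $\zeta>0$, both reports move the belief only slightly for small $\delta$. This lets us arrange that every split is a top split.

*Proof of Theorem 1(a).* Take $\delta$ so small that all $\log y_i$ and $|\log z_i|$ are below $\frac14\log(\theta_1/\theta_2)$. Let $\Omega$ be any open interval of such values. After shrinking $\Omega$, some run of $Y$'s uses the same cells throughout $\Omega$ and ends at a belief $x(\delta)\in(\theta_2,\theta_1)$.

The ratio $\log z_1/\log y_1$ is not constant on $\Omega$, because the derivatives of the two logarithms have different poles. So, for a large prime $k$, the continuous function

$$\frac{\log\theta_1-\log x(\delta)-k\log z_1}{\log y_1}$$

takes two consecutive positive integer values on $\Omega$. Choose $\delta$ where it equals an integer $j$ such that $j$, plus the number of cell-1 reports in the initial run, is not divisible by $k$.

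Append $j$ reports $Y$ and $k$ reports $N$ to the run. Use an $N$ whenever one remains and the log-belief is above the midpoint of cell $1$, and use a $Y$ otherwise. The belief stays strictly inside cell $1$ while $N$'s remain. The $Y$'s cannot run out first, as the belief would then exceed $\theta_1$. The resulting word $w_*$ reaches $\theta_1$ at its last report, and the entries of its count vector $m$ have greatest common divisor $1$.

By Lemma 2, any split has count vector $cm$ for a positive integer $c$. Its belief $\theta_1^c$ is a cutoff only if $c=1$. So all splits are top splits of length $|w_*|$, with belief function $u^m$.

Differentiating (1) twice shows that every $\log y_i$ and $\log z_i$ is convex in $\delta$. Thus $\log u^m$ is convex, vanishes at $\delta=0$, and is positive at the chosen $\delta$. Its derivative there is therefore positive. Hence $w_*$ is a split, and all terms in (4) are negative. By (5) and (6), $\Delta W_n$ is zero for $n\le|w_*|+1$ and is bounded below by a positive number for larger $n$. Since $\Omega$ was arbitrary, the thresholds are dense. ∎

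### 4.4 One type of fake agent

Now let $\zeta=0$. At every split, $x_w$ is strictly increasing in $\delta$. So top splits behave as in Section 4.1. At a bottom split, the $+$ process enters an $N$ cascade while the $-$ process continues. Bottom splits therefore contribute non-positive terms to (4). They subtract from (5) the amount

$$\mathcal L_n:=\sum_{w\text{ bottom},\ |w|\le n-2}\mathbb P^B(w)\,\mathbb E^{B,-}(f(x_{n-1})\mid w).$$

Interior splits are handled by the next lemma, proved in Appendix A.

**Lemma 3.** *Fix $x_*\in(\theta_K,\theta_1)$ and start two admissible processes at beliefs $x_*+O(\delta)$. Given either $V$, their $Y$ cascade probabilities differ by $o(1)$, and so do their expectations of $f(x_n)$. This is uniform in $n$ and in the tie-breaking rules.*

An $N$ after a top split $w_*$ returns the belief to $\theta_1\lambda_1=1$. For $n\ge|w_*|+2$, define

$$\Psi_n:=\mathbb E^{B,+}(f(x_{n-1})\mid w_*N)\ge f(1)>0,\qquad \mathcal G_n:=\mathbb P^B(w_*)\,\delta b_1\Psi_n .$$

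By (6), $w_*$ contributes at least $\mathcal G_n$ to (5). The following lemma says that this gain can be made to dominate.

**Lemma 4.** *There are an integer $d\ge1$ and a sequence $\delta\to0$, with a top split $w_*$ at each term, such that for both values of $V$:*

*(i) $\mathbb P^V(w_*)\ge\delta^{d-1}/C$, and no split is shorter than $w_*$;*

*(ii) the interior and bottom splits have total probability $O(\delta^d)$;*

*(iii) $\mathcal L_n\le(1-1/C)\,\mathcal G_n$ for all $n\ge|w_*|+2$.*

*One can take $d=1$ if $L=1$, and for almost every signal.*

For $L=1$, the word $w_*$ is a run of $r$ reports $Y$, where $r$ is large and coprime to $D$. The gain and loss can then have the same order, and Appendix B compares their constants. For symmetric binary signals $D=1$, and these are the thresholds of [4].

For $L\ge2$, the belief after a run of $Y$'s is discontinuous in $\epsilon$, so even the existence of a top split needs an argument. Appendix C builds one from $d$ successive climbs towards $\theta_1$. Appendix D shows that its loss is of smaller order than its gain.

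*Proof of Theorem 1(b).* From belief $1$, the martingale property bounds the probability of a $Y$ cascade under $B$ by $1/\theta_1=\lambda_1$. Beliefs never fall below $\lambda_1\theta_K$. So, from belief $1$, an $N$ cascade has probability at least $\lambda_1\theta_K(1-\lambda_1)$ under either $V$.

By (i), the term of $w_*$ in (4) is therefore at most $-\delta^d/C$. The other top and bottom terms are non-positive. By (ii) and Lemma 3, the interior terms sum to $o(\delta^d)$. Hence $\Delta P_Y^V\le-\delta^d/C$ for small $\delta$.

For $n\le|w_*|+1$, the sum (5) is empty. For larger $n$, the same bound on interior terms and (iii) give

$$4\Delta W_n\ \ge\ \mathcal G_n-\mathcal L_n-o(\delta^d)\ \ge\ \delta^d/C,$$

uniformly in $n$. Letting $n\to\infty$ gives the bound on $\Delta\Pi$. ∎

**Remark 2.** Some restriction on $r$ is necessary. Take $K=2$ and $\lambda_2=\lambda_1^{-1/2}$, and let $y_1^r=\theta_1$ with $r$ even. In units of $\log y_1$, the $-$ process continues on $\{-r/2,\ldots,r-1\}$ and the $+$ process on $\{-r/2+1,\ldots,r\}$. An initial $N$ starts an $N$ cascade, and after an initial $Y$ the $+$ process is a translate of the $-$ process. Thus $\Delta P_Y^V=-q_1^VP_Y^V(\epsilon^-)$. Since $P_Y^G(\epsilon^-)=\theta_1P_Y^B(\epsilon^-)$ and $q_1^G=\lambda_1q_1^B$, we get $\Delta\Pi=0$.

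## 5 Limits on Welfare Gains for Ordinary Agents

We first allow an arbitrary signal. Suppose that the support of its likelihood ratio $\Lambda$ has endpoints $0<\lambda_-<1<\lambda_+<\infty$. Put $\theta=1/\lambda_-$ and $F(\lambda)=\mathbb P^B(\Lambda\le\lambda)$. A cascade may now be reached only in the limit, so we set $P_Y^V=\mathbb P^V(\lim x_n\ge\theta)$.

**Theorem 2.** *For such a signal, let $\zeta=0$, and suppose that $\epsilon<\epsilon'<1$ and $P_Y^B(\epsilon')<P_Y^B(\epsilon)$. Then:*

*(a) $\Pi(\epsilon')<\Pi(\epsilon)/\epsilon'$.*

*(b) If $F(\lambda)\le A(\lambda-\lambda_-)$ for all $\lambda\ge\lambda_-$, and $\epsilon'\ge A/(A+4)$, then $\Pi(\epsilon')<\Pi(\epsilon)$.*

*Proof.* Formula (3) holds with $f(x)=\mathbb E^B(x\Lambda-1)^+$. The belief converges, and its limit $x_\infty$ lies outside $(1/\lambda_+,\theta)$. This is because both updating factors are bounded away from $1$ near any point of that interval. Thus $4\Pi=\mathbb E^B(x_\infty-1;\,x_\infty\ge\theta)$.

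Let $y(x)$ be the factor for a $Y$ at belief $x$ and fraction $\epsilon'$. Let $M=\sup_{x\le\theta}(xy(x)-\theta)^+$. Then

$$4\Pi(\epsilon)\ge(\theta-1)P_Y^B(\epsilon),\qquad 4\Pi(\epsilon')\le(\theta-1+M)P_Y^B(\epsilon'),$$

so $\Pi(\epsilon')/\Pi(\epsilon)<1+M/(\theta-1)$.

The probability of rejection under $G$ is at least $\lambda_-$ times that under $B$. As in (1), this gives

$$y(x)-1\le(1-\lambda_-)F(1/x)\,\frac{1-\epsilon'}{\epsilon'}.$$

Using $F\le1$ yields $M\le(\theta-1)(1-\epsilon')/\epsilon'$, which proves (a). Under the hypotheses of (b),

$$xy(x)-x\le A\lambda_-(1-\lambda_-)\frac{1-\epsilon'}{\epsilon'}(\theta-x)\le\theta-x ,$$

so $M=0$. ∎

By (a), every backfire threshold with $\zeta=0$ has $\Delta\Pi\le(1-\epsilon)/(4\epsilon)$. The order obtained in Theorem 1(b) with $d=1$ is therefore optimal. By (b), the finiteness assumption cannot simply be removed from Theorem 1.

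**Theorem 3.** *Under the assumptions of Theorem 1, for any $0\le\epsilon<\epsilon'<1-\zeta$ there is an agent $n$ with $W_n(\epsilon')<W_n(\epsilon)$.*

*Proof.* The first agent uses cell $L$. Let $y$ and $z$ be the factors of this cell at $\epsilon$. Let $n\ge2$ be the least index for which $(z^{n-1},y^{n-1})$ contains a cutoff. By the tie-breaking rule, all agents before $n$ use cell $L$. They also do so at $\epsilon'$, where the factors are no farther from $1$.

We now use a garbling argument, as in [18]. Keep each of the first $n-1$ reports at $\epsilon$ with probability $(1-\epsilon'-\zeta)/(1-\epsilon-\zeta)$. Otherwise, replace it by an independent report that is $N$ with probability $\zeta$. The result has the law of the reports at $\epsilon'$. Its likelihood ratio is the conditional mean of $x_{n-1}$ under $B$.

Given that all garbled reports are $Y$, both $x_{n-1}=z^{n-1}$ and $x_{n-1}=y^{n-1}$ have positive probability. The function $f$ has a kink strictly between them. So Jensen's inequality, applied to (3), is strict. ∎

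## 6 Conclusions and Future Work

At zero ex-ante pay-off, the counter-productive effect of fake agents found in [4] occurs for every finite, informative and non-revealing signal. It also survives the presence of opposing fake agents.

Three questions remain open. We do not know whether $d=1$ is possible for every signal in Theorem 1(b). Our proof gives no explicit bound on how close $\epsilon$ must be to $1-\zeta$. Finally, our analysis of one type of fake agent uses the zero ex-ante pay-off, and other priors would need further arguments.

## Appendix A: Proof of Lemma 3

It suffices to treat an arbitrary sequence $\delta\to0$ with an arbitrary pair of processes at each term. Let $E_1,E_2,\ldots$ be standard exponential variables and $U_1,U_2,\ldots$ uniform on $[0,1]$, all independent.

Mark integer times at spacings $\lceil E_j/|\log(1-\delta)|\rceil$. Each time is then marked independently with probability $\delta$. Outside a cascade, let each process report $Y$ at unmarked times. At the $j$th mark, let it report $N$ exactly when $U_j<F_i^V$, where $i$ is its current cell. Both belief processes then have the correct law.

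Compare them with a continuous-time log-belief started at $\log x_*$. In cell $i$ it rises at speed $v_i$, and at time $E_1+\cdots+E_j$ it jumps by $\log z_i$ if $U_j<F_i^V$. It stops on reaching $\log\theta_1$ or falling below $\log\theta_K$.

Almost surely it stops after finitely many marks, since one large $E_j$ suffices. The $E_j$ have densities and the speeds are positive. So, almost surely, its position just before or just after any of these marks is not a cutoff, and no mark falls at the moment it reaches $\log\theta_1$.

By (2), a run of $Y$'s crosses a stretch of length $h$ in cell $i$ in $h/(\delta v_i)+O(1)$ steps, however ties are broken. By induction over the marks, the positions of both discrete processes at the marks converge to those of the continuous one. For small $\delta$, they therefore report $N$ at the same times before stopping and end in the same cascade. The supremum over $n$ of the difference between their beliefs tends to zero almost surely. Bounded convergence completes the proof. ∎

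## Appendix B: Proof of Lemma 4 for $L=1$

Write $\lambda=\lambda_1$. For large $r$ coprime to $D$, choose $\delta$ with $y_1^r=\theta_1$. Then $w_*=Y^r$ is a top split. By (2),

$$r\delta b_1\to\kappa:=\frac{\log(1/\lambda)}{1-\lambda},\qquad \mathbb P^G(w_*)\ge\mathbb P^B(w_*)\to e^{-\kappa}.$$

**The other splits.** By Lemma 2, any split contains $cr$ reports $Y$, all in cell $1$, for some rational $c>0$. Both $cr$ and, by (7), $cD$ are integers. So $c$ is an integer, which proves (i).

The split uses cell $1$ up to its last $Y$, since returning from another cell would require a $Y$ there. After that last $Y$, the belief is $\lambda^j>\theta_2$ for an integer $j\ge-1$. If $j=-1$, the word ends there as a top split. Otherwise it ends with one or more further $N$'s.

By Property 1, the $cr$-th $Y$ occurs outside a cascade with probability at most $Ce^{-c/C}$. Summing over $c$, the non-top splits have total probability $O(\delta)$, which proves (ii). Those ending with at least two $N$'s have total probability $O(\delta^2)$.

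A bottom split ending with exactly one $N$ requires $\theta_K=\lambda^{j+1}$ for an integer $j\ge0$. If there is no such $j$, then $\mathcal L_n=O(\delta^2)$ and (iii) holds. So fix such a $j$.

**The loss at one bottom split.** Let $\phi(x)=(x-\lambda\theta_K)/(1-\lambda\theta_K)$. This affine function is non-negative at every attainable belief. By convexity, $f\le f(1)\phi\le\Psi_n\phi$ on $[\lambda\theta_K,1]$.

After a bottom split $w$, let $\sigma$ be the first time the belief of the $-$ process is at least $1$. If $\sigma\le n-1$, then $x_\sigma=1+O(\delta)$, and the remaining horizon is at most $n-2-r$, which is the horizon defining $\Psi_n$. Lemma 3 and the submartingale property of $f(x_n)$ then bound the conditional mean of $f(x_{n-1})$ by $\Psi_n+o(1)$. Since $\phi(x_\sigma)\ge1$, optional stopping gives

$$\mathbb E^{B,-}(f(x_{n-1})\mid w)\le(\Psi_n+o(1))\,\mathbb E^{B,-}\bigl(\phi(x_{\sigma\wedge(n-1)})\mid w\bigr)=(\Psi_n+o(1))\,\rho, \tag{8}$$

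where

$$\rho:=\phi(\theta_K)=\frac{\lambda^{j+1}}{1+\lambda+\cdots+\lambda^{j+1}}\le\frac{\lambda^{(j+1)/2}}{j+2}\le\frac{\kappa^{-(j+1)}}{j+2}. \tag{9}$$

The first inequality is the AM–GM inequality. The second is $\kappa\le\lambda^{-1/2}$, which holds because the logarithmic mean of $1$ and $\lambda$ is at least their geometric mean.

**The probability of bottom splits.** In an i.i.d. sequence of reports with $N$-probability $\delta b_1$, let $\xi_c$ count the $N$'s between the $(c-1)r$-th and $cr$-th $Y$. Put $Z_c=\sum_{l\le c}(\xi_l-1)$. Along a word that stays in cell $1$, the belief after the $cr$-th $Y$ is $\lambda^{Z_c}$. So the bottom splits ending with exactly one $N$ have total probability at most $\delta b_1H$ under $B$, where

$$H:=\sum_{c\ge1}\mathbb P\bigl(Z_1,\ldots,Z_{c-1}\in\{0,\ldots,j\},\ Z_c=j\bigr).$$

The $\xi_c$ are i.i.d. and converge in law to a Poisson variable of mean $\kappa$. Any $j+1$ consecutive zeros force $Z$ out of $\{0,\ldots,j\}$, so the terms have a uniform geometric bound. Hence $H\to H(\kappa)$, the same sum for Poisson variables of mean $\kappa$.

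On the $c$-th event, $\xi_1+\cdots+\xi_c=c+j$. The likelihood ratio of mean $\kappa$ to mean $1$ on this event is $\kappa^j(\kappa e^{1-\kappa})^c$. As $\kappa e^{1-\kappa}\le1$,

$$H(\kappa)\le\kappa^{j+1}e^{1-\kappa}H(1). \tag{10}$$

For mean $1$, stop $Z$ when it leaves $\{0,\ldots,j\}$. Then $1+Z$ is a non-negative martingale started at $1$. Counting only upward exits at the first step and later upward exits from $j$, we get

$$1\ \ge\ \mathbb E(\xi;\ \xi\ge j+2)+H(1)\,\mathbb E(j+\xi;\ \xi\ge2).$$

Here $1-\mathbb E(\xi;\,\xi\ge j+2)=\mathbb P(\xi\le j)\le(j+1)/e$, and $\mathbb E(j+\xi;\,\xi\ge2)=j+1-(2j+1)/e$. Therefore

$$H(1)\le\frac{j+1}{(e-2)j+e-1}. \tag{11}$$

**The comparison.** Combining (8)–(11), and using $\Psi_n\ge f(1)$, we obtain

$$\limsup_{r\to\infty}\ \sup_{n\ge r+2}\frac{\mathcal L_n}{\mathcal G_n}\ \le\ e^\kappa\rho H(\kappa)\ \le\ \frac{e(j+1)}{(j+2)\bigl((e-2)j+e-1\bigr)}.$$

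The denominator exceeds the numerator by $(e-2)(j^2+1)+(2e-5)j>0$. This proves (iii) with $d=1$. ∎

## Appendix C: Constructing a Top Split for $L\ge2$

For $i\le L$, let $a_i=\log(\theta_i/\max\{\theta_{i+1},1\})$. This is the logarithmic width of the part of cell $i$ above belief $1$. By (2),

$$\ell_i:=\frac{a_i}{\log y_i}=\frac{a_i}{v_i}\Bigl(\frac1\delta-\beta_i\Bigr)+O(\delta). \tag{12}$$

Since $v_i=\sum_{s\le i}b_s(1-\lambda_s)$, we have $0<v_1<\cdots<v_L$.

**Lemma 5.** *There are $d\ge1$ and a sequence $\delta\to0$, with a top split $w_*$ at each term, such that:*

- *$w_*$ contains exactly $d-1$ reports $N$, all in cell $1$, and has length $O(1/\delta)$;*
- *its count vector $m$ satisfies $m_i=d\ell_i+O(1)$ for $i\le L$;*
- *$\gcd(d,m_1,\ldots,m_{K-1})=1$.*

*For almost every signal, one can take $d=1$.*

*Proof.* We solve the problem for an auxiliary walk and then transfer the solution to the model.

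**Step 1: the auxiliary walk.** For large $t$, put $\omega_i=a_i(t-\beta_i)>4v_L$ and $Q_i=\omega_i+\cdots+\omega_L$. Define zone $i$ to be $(Q_{i+1},Q_i]$ for $i<L$, and zone $L$ to be $[-2v_L,Q_L]$. The walk starts at $0$ and has two moves:

- A $Y$ move from zone $i$ adds $v_i$. It is allowed if the result is at most $Q_1$.
- An $N$ move subtracts $Q_1$. It is allowed from $[Q_1-2v_L,Q_1]$.

Choose $t$ so that $kQ_1+Q_i\notin v_1\mathbb Z+\cdots+v_L\mathbb Z$ for all integers $k\ge0$ and all $i$. This excludes only countably many $t$. Then the walk never visits any $Q_i$, and no non-empty sequence of moves has zero total displacement.

We claim that the reachable set $R$ is dense. Call a maximal open subinterval of $(-2v_L,Q_1)$ disjoint from $R$ a *gap*. The initial run of $Y$ moves, together with the $N$ moves from it, shows that gaps have length at most $v_L$. If gaps exist, there is a longest one, say $J=(\alpha,\alpha')$.

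If $\alpha'\le0$, then $J+Q_1$ misses $R$ and is also a longest gap. Otherwise $J\subset(-v_L,Q_1)$, which is covered by the zones translated by their steps. The translates of zones $i$ and $i-1$ overlap in $(Q_i+v_{i-1},Q_i+v_i]$. Suppose that $J$ lies in no single translate. Then $\alpha<Q_i+v_{i-1}$ and $\alpha'>Q_i+v_i$ for some $i\ge2$. The interval $(\alpha-v_i,\alpha'-v_{i-1})$ is mapped into $J$ by $Y$ moves, so it misses $R$. But it is longer than $J$, a contradiction.

Thus every longest gap is the translate, by one move, of a longest gap. There are finitely many longest gaps, so some of them form a cycle. The cycle has zero total displacement, contrary to the choice of $t$. Hence $R$ is dense.

**Step 2: an exact hit.** Put $\mu=\min_{2\le i\le L}(v_i-v_{i-1})$. Let $R_\eta$ be the set reachable by paths in which no $Y$ move starts within $\eta$ of $Q_2,\ldots,Q_L$. Each finite subset of $R$ lies in $R_\eta$ for small $\eta$. So we can fix $\eta<\mu/4$ such that all gaps of $R_\eta$ are shorter than $\mu/2$.

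Remove the $\eta$-neighbourhoods of $Q_2,\ldots,Q_L$ from the zones. The translates of adjacent zones still overlap in intervals longer than $\mu/2$. Hence each gap of $R_\eta$ inside $(-v_L,Q_1)$ lies in one translate. The cycle argument now shows that $R_\eta$ is dense.

Take a path of this restricted kind that ends within $\eta/2$ of $Q_1$. Keep its sequence of moves and decrease $t$. For a point $X$ reached after $k$ moves $N$, the difference $X-Q_i$ increases at rate $kQ_1'+Q_i'$, where primes denote derivatives in $t$. This rate is largest for the final point and $i=1$. So some point reaches $Q_1$ before any of these differences changes by more than $\eta/2$.

Stop at the first such value, $t=t_1$. The path is still allowed. Cut it at its first visit to $Q_1$, and then discard everything before its last visit to $0$. We obtain a path from $0$ to $Q_1$ whose intermediate points avoid $0,Q_1,\ldots,Q_L$. It consists of some number $d$ of climbs, separated by single $N$ moves.

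**Step 3: transfer to the model.** By Dirichlet's approximation theorem, there is a sequence $T\to\infty$ along which each $a_iT/v_i$ is within $o(1)$ of an integer $n_i$. Form a word from the path by inserting, in every climb, $n_i$ extra $Y$'s in zone $i$. In zone $L$, insert them at a positive position.

Put $1/\delta=T+t_1+\tau$. By (2) and (12), uniformly for bounded $\tau$,

$$\frac{\log y_i}{\delta}\to v_i,\qquad \frac{a_i-n_i\log y_i}{\delta}\to a_i(t_1+\tau-\beta_i).$$

An $N$ in cell $1$ subtracts $a_1+\cdots+a_L$ from the log-belief. If $\lambda_{L+1}=1$, the boundedly many $Y$'s below belief $1$ use cell $L+1$, but then $v_{L+1}=v_L$. So, once the inserted stretches are removed and log-beliefs are divided by $\delta$, the word converges to the auxiliary path at parameter $t_1+\tau$.

Fix $\tau_0>0$ so small that the intermediate points of that path avoid $0,Q_1,\ldots,Q_L$ for $|\tau|\le\tau_0$. For large $T$, the word then uses the intended cells throughout this range, and no intermediate belief is a cutoff. Its final belief exceeds $\theta_1$ at $\tau=-\tau_0$ and is below $\theta_1$ at $\tau=\tau_0$. By continuity it equals $\theta_1$ in between. This gives a top split with the first two properties.

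**Step 4: the greatest common divisor.** There is nothing to prove if $d=1$. Otherwise, before letting $T\to\infty$, fix coprime positive integers $j,j'$ with $d\,|jv_1-j'v_L|$ smaller than all the margins in Step 3. For $0\le\nu<d$, delete $\nu j$ reports $Y$ just before the first $N$, and insert $\nu j'$ just after it. Later rescaled positions shift by $\nu(j'v_L-jv_1)+o(1)$, so Step 3 still applies.

This changes $m_1$ by $-\nu j$ and $\sum_im_i$ by $\nu(j'-j)$. Since $\gcd(j,j'-j)=1$, each prime divisor of $d$ divides both new numbers for at most one residue class of $\nu$ modulo that prime. The Chinese remainder theorem gives a $\nu$ that avoids all these classes.

**Step 5: almost every signal.** Suppose that the numbers $a_i/v_i$ are linearly independent over $\mathbb Q$. Choose widths $\omega_L,\ldots,\omega_2$ so that a single climb avoids $Q_L,\ldots,Q_2$. Then choose $\omega_1$ so that it ends at $Q_1$. By Kronecker's theorem, there is a sequence $T\to\infty$ with $a_i(T-\beta_i)-n_iv_i\to\omega_i$ for suitable integers $n_i$. Step 3, with $1/\delta=T+\tau$ and widths $\omega_i+a_i\tau$, now gives $d=1$.

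For each $L$, the map $(g_s,b_s)_{s\le L}\mapsto(a_i,v_i)_{i\le L}$ is a diffeomorphism onto an open set. Indeed, the $a_i$ smoothly determine the $\lambda_s$, and the $v_i$ then determine the $b_s$. So rational dependence occurs only on a null set. ∎

## Appendix D: Proof of Lemma 4 for $L\ge2$

Take $w_*$ and $m$ from Lemma 5. The word has $O(1/\delta)$ reports $Y$ and $d-1$ reports $N$, so $\mathbb P^V(w_*)\ge\delta^{d-1}/C$. Also $u^m=\theta_1^d$. By Lemma 2 and (7), every split $w$ has count vector $cm$, where $c>0$ and $cd\in D^{-1}\mathbb Z$.

Splits with $c>\delta^{-1/2}$ have length at least $\delta^{-3/2}/C$. They are longer than $w_*$, and by Property 1 their total probability is smaller than any power of $\delta$. Assume from now on that $c\le\delta^{-1/2}$.

**The shape of a split.** Call a maximal stretch of reports made in cell $1$ a *visit*. Suppose that $w$ has $k$ visits. Every $N$ leaves the belief at most $1<\theta_2$. So each visit is preceded by its own climb, which contains at least $\ell_2-C$ reports $Y$ in cell $2$. Each visit contains at most $\ell_1$ reports $Y$. Hence

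$$c(d\ell_1-C)\le k\ell_1,\qquad k(\ell_2-C)\le c(d\ell_2+C).$$

It follows that $|k-cd|=O(c\delta)$, which is below $1/D$ for small $\delta$. Thus $k=cd$. Both $cd$ and $cm$ are now integral, so $c$ is an integer by Lemma 5. The split contains at least $cd-1$ reports $N$, so it is no shorter than $w_*$. This proves (i).

**Non-top splits.** The $cd$ visits together contain at least $cd\ell_1-Cc$ reports $Y$. So each contains between $\ell_1-Cc$ and $\ell_1$ of them. In a non-top split, every visit ends with an $N$. Given the history at the start of a visit, the probability that it ends in this way is at most $Cc\delta$.

Non-top splits with a given $c$ therefore have total probability at most $(Cc\delta)^{cd}$. For $c=1$ this is $O(\delta^d)$. The sum over $2\le c\le\delta^{-1/2}$ is $O(\delta^{2d})$. This proves (ii).

**Bottom splits.** Consider a bottom split with $c=1$. After the $N$ that ends its $d$-th visit, the belief is $1-O(\delta)>\theta_K$. A bottom split must itself end with an $N$. Take the later of two stopping times: the end of the $d$-th visit, and the time of the $(\sum_im_i)$-th $Y$. The word continues past this time, and its next report must be $N$. This costs a further factor of at most $\delta$.

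All bottom splits together therefore have probability $O(\delta^{d+1})$. So $\mathcal L_n=O(\delta^{d+1})$, whereas $\mathcal G_n\ge\delta^d/C$. This proves (iii). ∎
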